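# The Exact Amortized Efficiency of Move-to-Front for Convex and Concave Access Costs

Claude

*Autonomous unpublished manuscript*

*ABSTRACT: Sleator and Tarjan proved that move-to-front costs at most twice as much as any list update algorithm when an access to position $i$ costs $i$, or more generally a nondecreasing concave function $f(i)$. For a fixed set of items, and allowing an additive term independent of the access sequence, we determine the best possible factor for every nondecreasing $f$ that is convex, concave, or convex and then concave. It is the same against static lists, against off-line algorithms in the original model, and against a stronger class of off-line algorithms. For $f(i)=i^\alpha$ its limit on long lists is $(1+1/\alpha)^\alpha$ if $0<\alpha\le 1$ and $1+\alpha$ if $\alpha\ge 1$. No deterministic on-line rule has a smaller ratio when $f$ is convex, and none has less than half the ratio for any nondecreasing $f$. For $0<\alpha<1$ we give a deterministic rule that beats move-to-front on long lists in the original model.*

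## 1. INTRODUCTION

This article concerns the move-to-front rule when the cost of reaching an item is a general nondecreasing function of its position. Sequential search gives a linear cost, encoding a position gives a concave cost, and a memory hierarchy gives a cost that may rise steeply. Sleator and Tarjan [11] bounded the cost of the rule by twice the optimum for linear and concave costs, and treated paging by a separate argument.

We replace their factor of 2 by the exact constant, for a class of functions that includes all concave costs, all convex costs, and the paging cost. For example, on long lists the constant is $\sqrt3$ for the cost $\sqrt i$, and 3 for the cost $i^2$. For the linear cost we recover the known constant, which no deterministic rule can improve. All rules considered here are deterministic, and the set of items is fixed.

There are four more sections. Section 2 proves the inequality on which our analysis of move-to-front rests. It shows that the rule is optimal among on-line rules for convex costs, and within a factor of 2 of optimal for all nondecreasing costs. Section 3 contains the main result, a formula for the exact constant, and evaluates it for powers. Section 4 shows that for strictly concave powers it is better to stop short of the front. Section 5 discusses the limits of these results.

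## 2. LISTS WITH GENERAL ACCESS COST

A list holds $n\ge2$ items, and an access to position $i$ costs $f(i)$. Throughout, $f$ is nonnegative, nondecreasing, and not identically zero. We distinguish three classes of algorithms.

*Static.* The list never changes.

*Standard.* The item just accessed may move forward at no cost. Any other exchange of positions $i$ and $i+1$ costs $f(i+1)-f(i)$. This is the model of [11].

*Relaxed.* Between accesses the list may be permuted arbitrarily. An item that advances from position $i$ to position $j<i$ costs $f(i)-f(j)$, unless it is the item just accessed. Backward moves are free.

Each class can imitate the one before it at no greater cost. We write $C_A(s)$ for the total cost of Algorithm $A$ on the access sequence $s$, paid moves included. Move-to-front (MF) puts each accessed item first and preserves the order of the rest.

The *ratio* of an on-line rule $B$ against a class is the infimum of the numbers $\rho$ for which $C_B(s)-\rho C_A(s)$ is bounded above, over all $s$ and all $A$ in the class. The bound may depend on $n$ and $f$, and the initial lists may differ.

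For $f(i)=i$, Bentley and McGeoch [4] proved the factor 2 against static lists, and Sleator and Tarjan [11] proved it against standard algorithms. The exact ratio is $2n/(n+1)$, and an argument of Karp and Raghavan shows that it is optimal for deterministic rules (see Irani [8]). Randomization lowers it to 1.6 [2].

Less is known for other costs. The factor 2 in [11] holds whenever the increments of $f$ are nonincreasing. (That paper calls such functions convex; we call them concave.) Aggarwal, Alpern, Chandra, and Snir [1] obtained a constant ratio for polynomially bounded costs in a model of hierarchical memory. Chrobak and Noga [5] studied that model as the *relaxed list update problem*, in which the only moves are free swaps of the accessed item with items anywhere ahead of it. They proved that, for every nondecreasing cost, MF has the smallest ratio of any deterministic on-line algorithm for this problem. Their proof does not evaluate the ratio. They also gave a lower bound on it, and we claim no priority for lower-bound constructions. Our contribution is the matching upper bounds and the analysis in Section 4.

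Let
$$S(k)=f(1)+\dots+f(k),\qquad \kappa(f)=\max_{k\le n,\ f(k)>0}\frac{k f(k)}{S(k)} .$$

THEOREM 1.
*For any nondecreasing $f$, any relaxed Algorithm $A$, and any access sequence $s$,*
$$C_{MF}(s)\le 2\kappa(f)\,\bigl(C_A(s)+nf(n)\bigr).$$
*If $f$ is convex, the factor 2 can be omitted. Every deterministic on-line rule has ratio at least $\kappa(f)$, even against static lists.*

PROOF.
We first establish two inequalities, (1) and (2), which will also serve in Section 3. As is common in work on off-line caching (see [3]), we represent the sequence by time intervals.

*Intervals.* Let the accesses occur at times $1,\dots,m$. Add a fictitious access at time $1-i$ to the $i$th item of MF's initial list, and one further fictitious access to each item at times $m+1,\dots,m+n$. An *interval* is the open time interval between consecutive accesses to one item. There are $m+n$ intervals.

Say that $J$ *crosses* $I$ if $J$ starts inside $I$ and ends after $I$ ends. The *depth* $D(I)\le n$ is one plus the number of intervals crossing $I$. Suppose that $I$ ends with a real access. The items then ahead of the accessed item in MF's list are those accessed during $I$, and each of them owns exactly one interval crossing $I$. Hence $C_{MF}(s)\le\sum_I f(D(I))$.

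*Levels.* A *leveling* assigns to each interval a level $a(I)\in\{1,\dots,n\}$ so that, for every $h$, no half-integer lies in more than $h$ intervals of level at most $h$.

Algorithm $A$ yields a leveling. Regard the list that it uses for access $t$ as its list at time $t-\frac12$, and freeze the list before the first access and after the last. Let $a(I)$ be the largest position that the item of $I$ occupies at a half-integer in $I$. Intervals with a common point belong to different items, so this is a leveling. If $I$ ends with a real access, then $f(a(I))$ is at most what $A$ pays for that access plus what it pays to advance the item during $I$. The other $n$ intervals contribute at most $f(n)$ each. Thus
$$\sum_I f(a(I))\le C_A(s)+nf(n).$$

Among all levelings that satisfy this inequality, fix one minimizing $\sum_I a(I)$. Let $p_j$ be its number of intervals of level $j$. We claim that $p_1\ge\dots\ge p_n>0$. The last inequality holds because $n$ intervals contain the time $\frac12$.

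Suppose that $p_j<p_{j+1}$. For a half-integer $t$, let $c_t\le j-1$ count the intervals of level less than $j$ that contain $t$. Give each interval of level $j$ or $j+1$ a variable $y_I\in[0,1]$, subject to
$$\sum_{I\ni t}y_I\le j-c_t\quad\text{for all } t.$$
Setting every $y_I=\frac12$ is feasible, since $(j+1-c_t)/2\le j-c_t$. The ones in each column of this system are consecutive, so its matrix is totally unimodular and its polytope has integral vertices [10]. There is therefore a 0–1 solution with sum at least $(p_j+p_{j+1})/2>p_j$. Give level $j$ to the intervals with $y_I=1$ and level $j+1$ to those with $y_I=0$. The result is a leveling with smaller $\sum a(I)$ and no larger $\sum f(a(I))$, a contradiction.

Put $p_{n+1}=0$ and $q_k=p_k-p_{k+1}\ge0$. Then
$$\sum_k q_kS(k)=\sum_j p_jf(j)\le C_A(s)+nf(n).\tag{1}$$

*Counting crossings.* Call functions $\varphi_j:\{j,\dots,n\}\to\mathbb R$, $1\le j\le n$, *admissible* if the increments
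$$w(j,b)=\varphi_j(b)-\varphi_j(b-1)\qquad (j<b)$$
are nonnegative, nondecreasing in $b$, and nonincreasing in $j$. We show that admissible functions satisfy
$$\sum_I\varphi_{a(I)}\bigl(\max\{D(I),a(I)\}\bigr)\le\sum_k q_k\sum_{j\le k}\varphi_j(k).\tag{2}$$

Let $W$ be the sum of $w(a(I),a(J))$ over all pairs in which $J$ crosses $I$ and $a(J)>a(I)$.

Fix $I$ with level $a$ and depth $D>a$. This interval and the $D-1$ intervals crossing it all contain the last half-integer of $I$. So for each $b$ with $a<b\le D$, at least $D-b+1$ of the crossing intervals have level at least $b$. The pairs with this $I$ therefore contribute at least
$$\sum_{b=a+1}^Dw(a,b)=\varphi_a(D)-\varphi_a(a).$$

Now fix $J$ with level $b$. The intervals that it crosses all contain the first half-integer of $J$, so the $r$th smallest of their levels is at least $r$. The pairs with this $J$ therefore contribute at most $\sum_{j<b}w(j,b)$.

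Comparing the two estimates of $W$ bounds the left side of (2) by
$$\sum_jp_j\varphi_j(j)+\sum_{j<b}p_b\,w(j,b).$$
Substituting $p_j=\sum_{k\ge j}q_k$ and telescoping gives the right side of (2).

*The upper bounds.* If $f$ is convex, the choice $\varphi_j=f$ is admissible. Then (2) gives
$$C_{MF}(s)\le\sum_kq_k\,kf(k)\le\kappa(f)\sum_kq_kS(k),$$
and (1) finishes this case.

For general $f$, fix $l$ with $0\le l<n$ and let $N_l=\sum_{j>l}p_j$. Write $x_+=\max\{x,0\}$. The functions $\varphi_j(x)=(x-l)_+$ for $j\le l$ and $\varphi_j=0$ for $j>l$ are admissible, and (2) gives
$$\sum_{I:\,a(I)\le l}(D(I)-l)_+\le lN_l .$$
Every nonzero term has $D(I)>l$, and only $N_l$ intervals are omitted from the sum. Hence
$$\sum_I\frac{(D(I)-l)_+}{D(I)}\le 2N_l .$$
Multiply by $f(l+1)-f(l)$, taking $f(0)=0$, and sum over $l$. This yields
$$\sum_I\frac{S(D(I))}{D(I)}\le2\sum_jp_jf(j).$$
Since $f(D)\le\kappa(f)S(D)/D$, the bound follows from (1).

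*The lower bound.* We use the averaging argument of Karp and Raghavan. Fix $k$ items and always access the one that is deepest in the on-line list, at a cost of at least $f(k)$. A static list with these items first, in random order, pays an expected $S(k)/k$ per access. □

For convex costs, then, $\kappa(f)$ is both the ratio of MF and the best deterministic ratio, against each of the three classes. For $f(i)=i$ it equals $2n/(n+1)$.

## 3. THE EXACT RATIO

The quantity $\kappa(f)$ describes sequences that cycle through $k$ items. When $f$ is not convex, MF can do worse on sequences that interleave cycles of different speeds.

A *profile* of length $k\le n$ is a sequence of integers $d_1\le\dots\le d_k=k$ with $d_j>j$ for $j<k$. Its *weights* are
$$x_k=1,\qquad x_j=\frac{x_{j+1}+\dots+x_k}{d_j-j}\quad(j<k).$$
A profile will describe a sequence in which item $j$ has relative frequency $x_j$ and is found by MF at position $d_j$. Define
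$$R(f)=\max\ \frac{\sum_jx_jf(d_j)}{\sum_jx_jf(j)},$$
where the maximum is over profiles with $f(k)>0$. A constant profile has all weights equal to 1, so $R(f)\ge\kappa(f)$.

We call $f$ *convex-concave* if its increments are nondecreasing up to some position and nonincreasing from there on. Either part may be empty.

THEOREM 2.
*If $f$ is nondecreasing and convex-concave, then for any relaxed Algorithm $A$ and any access sequence $s$,*
$$C_{MF}(s)\le R(f)\,\bigl(C_A(s)+nf(n)\bigr).$$
*For every nondecreasing $f$, the ratio of MF against static lists is at least $R(f)$. Hence for convex-concave $f$ the ratio is exactly $R(f)$ against static, standard, and relaxed algorithms.*

PROOF.
*Realizing a profile.* Let $s_k$ consist of $M$ accesses to item $k$. For $j=k-1,\dots,1$, form $s_j$ from $s_{j+1}$ by inserting an access to $j$ after every $(d_j-j)$th term. We prove two facts by downward induction on $j$:

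(a) Any $d_j-j+1$ consecutive terms of $s_j$ are distinct.

(b) For $i\ge j$, exactly $d_i-j$ distinct items occur between consecutive occurrences of $i$ in $s_j$.

Both are clear for $j=k$. For $j<k$ put $r=d_j-j$. Since $d_{j+1}\ge d_j$, any $r$ consecutive terms of $s_{j+1}$ are distinct. Any $r+1$ consecutive terms of $s_j$ consist of one $j$ and $r$ consecutive terms of $s_{j+1}$. This gives (a), and also (b) for $i=j$. Two occurrences of an item $i>j$ are at least $r$ places apart in $s_{j+1}$, so a $j$ is inserted between them. This gives (b) for $i>j$.

In $s_1$, item $j$ occurs $Mx_j+O(1)$ times. By (b), each occurrence but the first costs MF exactly $f(d_j)$. The static list $1,2,\dots,n$ pays $f(j)$. Letting $M$ grow proves the lower bound.

*Fractional profiles.* Extend $f$ linearly between consecutive integers. For real numbers $x_1\ge\dots\ge x_k>0$ with $k\le n$, put
$$d_j(x)=j+\frac{x_{j+1}+\dots+x_k}{x_j}.$$
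We claim that
$$\sum_jx_jf(d_j(x))\le R(f)\sum_jx_jf(j).\tag{3}$$

For $j<k$ we have $d_{j+1}(x)=j+(x_{j+1}+\dots+x_k)/x_{j+1}$. Thus, for positive vectors, $x_j\ge x_{j+1}$ if and only if $d_j(x)\le d_{j+1}(x)$, and the cases of equality correspond.

Consider the pointed polyhedral cone of vectors $y$ satisfying $y_1\ge\dots\ge y_k\ge0$ and
$$(\lfloor d_j(x)\rfloor-j)\,y_j\le\sum_{i>j}y_i\le(\lceil d_j(x)\rceil-j)\,y_j\quad\text{for all }j.$$
It contains $x$. Both sides of (3), with zero coordinates omitted, are linear on this cone, because $f$ is affine between $\lfloor d_j(x)\rfloor$ and $\lceil d_j(x)\rceil$. It suffices to check (3) on extreme rays.

Let $y$ span an extreme ray, and suppose that some $d_j(y)$ is not an integer. Change all the $d_i(y)$ that have this value by the same small amount. Recompute the positive coordinates by the recurrence for weights, keeping the last one fixed. The new vector is not proportional to $y$, yet it satisfies with equality every constraint that is tight at $y$. This is impossible on an extreme ray. So the $d_j(y)$ form a profile, and the positive coordinates of $y$ are proportional to its weights. Now (3) holds by the definition of $R(f)$, or because both sides vanish.

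*Splitting the level counts.* Take $p$ and $q$ from the proof of Theorem 1. We shall split them into a part treated as cycles and a part treated as one fractional profile. The use of convex majorants, with pooling above a threshold, is borrowed from the theory of Bayesian persuasion [6, 9].

Fix $\varepsilon>0$. Choose a continuously differentiable nondecreasing function $g$ on $[1,n]$, within $\varepsilon$ of $f$, that is convex on $[1,c]$ and concave on $[c,n]$ for some $c$. To obtain one, continue $f$ linearly past the endpoints and average it over a short sliding window. Let $L_u$ denote the tangent to $g$ at $u$.

For $p_n\le\tau\le p_1$ put
$$x_j=\min\{p_j,\tau\},\qquad q''_k=x_k-x_{k+1},\qquad q'_k=q_k-q''_k,$$
where $x_{n+1}=0$. Both $q'$ and $q''$ are nonnegative. Write $d_j=d_j(x)$ and $d=d_1$. Then
$$x_j=\sum_{k\ge j}q''_k,\qquad x_jd_j=\sum_{k\ge j}kq''_k.\tag{4}$$

Call $(\tau,\theta)$ a *cut* if $q''_k=0$ for $k<\theta$ and $q'_k=0$ for $k>\theta$. At a cut, (4) shows that $d\ge\theta$ and that $d_j=d$ for $j\le\theta$. There is a continuous path of cuts from $(p_n,n)$ to $(p_1,1)$. For $k=n-1,\dots,1$, it first lowers $\theta$ from $k+1$ to $k$ with $\tau=p_{k+1}$, and then raises $\tau$ to $p_k$ with $\theta=k$. Along this path $d$ varies continuously.

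Start at a point of the path with $\theta=c$. There $d\ge c$, and concavity gives $L_d(\theta)\ge g(\theta)$. Follow the path until $d=c$ or the path ends. If $d=c$, convexity gives $L_d(\theta)\le g(\theta)$. By continuity we find a cut with $\theta\le c\le d$ at which one of the following holds:

(i) $L_d(\theta)=g(\theta)$;

(ii) $\theta=1$, $q'=0$, and $L_d(1)>g(1)$.

In both cases $L_d\ge g$ on $[\theta,n]$. On $[c,n]$ this follows from concavity. On $[\theta,c]$ the function $g-L_d$ is convex and is nonpositive at both ends.

*Applying (2).* Let $\varphi$ equal $g$ on $[1,\theta)$ and $L_d$ on $[\theta,n]$. This function is nondecreasing and convex. That is clear if $\theta$ is 1 or $n$. Otherwise $g-L_d$ vanishes at $\theta$ and is nonpositive to its right, so $g'(\theta)\le g'(d)$, as required. Set
$$\varphi_j=\varphi\quad(j\le\theta),\qquad\varphi_j=L_{d_j}\quad(j>\theta).$$

These functions are admissible. Each is nondecreasing and convex, and those with $j\le\theta$ coincide. For $\theta<j<b$ we have $w(j,b)=g'(d_j)$. Since $c\le d\le d_j$ and the $d_j$ are nondecreasing, this is nonincreasing in $j$ and at most $g'(d)=w(1,b)$.

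Moreover $\varphi_j\ge g$ on $[j,n]$. For $j\le\theta$ we have already shown this. For $j>\theta$, concavity gives $L_{d_j}\ge g$ on $[c,n]$. The line $L_{d_j}$ is then at least $L_d$ at $d$ and has no greater slope, so $L_{d_j}\ge L_d\ge g$ on $[\theta,c]$.

If $q'_k>0$, then $\varphi_j(k)=g(k)$ for all $j\le k$. If $q''_k>0$, then $\varphi_j(k)=L_{d_j}(k)$ for all $j\le k$. By (2) and (4),
$$\sum_Ig(D(I))\le\sum_kq'_k\,kg(k)+\sum_j\sum_{k\ge j}q''_kL_{d_j}(k)=\sum_kq'_k\,kg(k)+\sum_jx_jg(d_j).$$
On each side the coefficients of the values of $g$ sum to $m+n$. Replace $g$ by $f$, and apply $kf(k)\le R(f)S(k)$ to the first sum and (3) to the second. We obtain
$$C_{MF}(s)\le R(f)\sum_k(q'_k+q''_k)S(k)+2\varepsilon(m+n).$$
Inequality (1) and the limit $\varepsilon\to0$ complete the proof. □

Theorem 2 also evaluates the optimal ratio of Chrobak and Noga. Their algorithms are relaxed in our sense. On the sequence $s_1$ above, such an algorithm can put items $1,\dots,k$ into their static positions one after another, at bounded extra cost. Together with their optimality theorem, this shows that *for convex-concave $f$, the best deterministic ratio for the relaxed list update problem is $R(f)$.*

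The constant can be computed without enumerating profiles. Given $\rho$, set $V(0,d)=0$, set $V(j,j)=-\infty$ for $j\ge1$, and for $1\le j<d\le n$ let
$$V(j,d)=\max\left\{V(j,d-1),\ \frac{f(d)-\rho f(j)+(d-j+1)V(j-1,d)}{d-j}\right\}.$$
This is the maximum of $\sum_{i\le j}x_i(f(d_i)-\rho f(i))$ subject to $d_j\le d$, when the weights beyond $j$ are scaled to sum to 1. So $\rho\ge R(f)$ if and only if $V(k-1,k)\le(\rho-1)f(k)$ for every $k$. The test takes $O(n^2)$ arithmetic operations.

For powers the limit has a closed form.

THEOREM 3.
*Let $f(i)=i^\alpha$ with $\alpha>0$. Against each of the three classes, the ratio of MF is nondecreasing in $n$, and its limit is*
$$(1+1/\alpha)^\alpha\quad\text{if }\alpha\le1,\qquad\qquad 1+\alpha\quad\text{if }\alpha\ge1.$$

PROOF.
The ratio is $R(f)$, and increasing $n$ only adds profiles. If $\alpha\ge1$, the ratio equals $\kappa(f)$ by Theorem 1. The claim follows because $S(k)\ge k^{1+\alpha}/(1+\alpha)$, with asymptotic equality.

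Let $\alpha<1$ and $\gamma=1+1/\alpha$. The calculation is of the kind used for Hardy's inequality [7]. Given a profile, put $X_j=\sum_{i>j}x_i$, so that $d_j-\gamma j=X_j/x_j-j/\alpha$. Bounding $u^\alpha$ by its tangent at $\gamma j$ gives
$$\sum_jx_jd_j^\alpha\le\gamma^\alpha\sum_jx_jj^\alpha+\gamma^{\alpha-1}\Bigl(\alpha\sum_jj^{\alpha-1}X_j-\sum_jx_jj^\alpha\Bigr).$$
The expression in parentheses equals $\sum_ix_i\bigl(\alpha\sum_{j<i}j^{\alpha-1}-i^\alpha\bigr)$, which is nonpositive. Hence $R(f)\le\gamma^\alpha$.

For the converse, apply (3) to $x_j=j^{-1-\alpha}$, $1\le j\le n$. Comparison with an integral shows that $d_j(x)/j\to\gamma$ uniformly for $\log n\le j\le n/\log n$. These indices carry a fraction $1-o(1)$ of the sum $\sum_jx_jf(j)=\sum_j1/j$. Thus $R(f)\ge\gamma^\alpha-o(1)$. □

For $\alpha<1$ the constant is less than 2, and it tends to 1 as $\alpha\to0$.

## 4. STOPPING SHORT OF THE FRONT

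For $0<\beta<1$, let $B_\beta$ be the rule that moves an item accessed at position $D$ to position $\lfloor\beta D\rfloor+1$. Sleator and Tarjan studied rules of this kind for the linear cost and obtained weaker bounds for them than for MF [11, Theorem 2]. For strictly concave powers, such a rule is better than MF.

THEOREM 4.
*Let $f(i)=i^\alpha$ with $0<\alpha<1$. There are $\beta>0$ and $\rho<(1+1/\alpha)^\alpha$, depending only on $\alpha$, such that*
$$C_{B_\beta}(s)\le\rho\,C_A(s)$$
*for every $n$, every access sequence $s$, and every standard Algorithm $A$ with the same initial list.*

PROOF.
We may assume that $A$ makes only paid exchanges. Advancing an item just before an access costs the same in total as accessing it and then advancing it free.

Our potential is a nonlinear version of the inversion count in [11]. Put
$$\gamma=1+1/\alpha,\qquad\Gamma=\gamma+1,\qquad\lambda=\gamma^{\alpha-1},\qquad\mu=(\Gamma/\gamma)^{1-\alpha}>1.$$
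The function $K(a,u)=\alpha\lambda\,(\max\{a,u/\Gamma\})^{\alpha-1}$ is nonincreasing in both arguments. For $e\ge a>0$ define
$$\psi(a,e)=\int_a^eK(a,u)\,du=\begin{cases}\alpha\lambda a^{\alpha-1}(e-a),&e\le\Gamma a,\\ \mu e^\alpha-\lambda(\gamma-\alpha)a^\alpha,&e\ge\Gamma a.\end{cases}$$
Since $(1-\alpha)\gamma+1=\gamma-\alpha$, differentiation gives, in both ranges,
$$-\frac{\partial\psi}{\partial a}\le\lambda(\gamma-\alpha)\,\alpha a^{\alpha-1}.\tag{5}$$

For an item $y$, let $a(y)$ be its position in $A$'s list. Let $e(y)$ count the items that are at or ahead of $y$ in at least one of the two lists. Thus $e(y)$ is at least the position of $y$ in either list. The potential $\Phi=\sum_y\psi(a(y),e(y))$ starts at zero and is never negative.

Suppose that $A$ exchanges positions $a$ and $a+1$. Only the two exchanged items are affected. For the item moving back, $e$ grows by at most 1, and $\psi(a+1,e+1)\le\psi(a,e)$. For the item moving forward, $e$ does not grow. By (5), $\Phi$ rises by at most $\lambda(\gamma-\alpha)$ times the cost of the exchange. This factor is less than $\lambda\gamma=\gamma^\alpha$.

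Now consider an access to an item at position $a$ in $A$'s list and position $D=za$ in the on-line list. Its own term changes from at least $\psi(a,\max\{a,D\})$ to at most $\psi(a,a+\beta D)$. For another item $y$, the count $e(y)$ changes only if $y$ is passed and $a(y)<a$. In that case $e(y)$ exceeds $\beta D$ and grows by 1, so the term of $y$ grows by at most $K(a(y),\beta D)$. These increases total at most $\int_0^aK(v,\beta D)\,dv$.

By homogeneity, the cost of the access plus the change in $\Phi$ is at most $a^\alpha H_\beta(z)$, where
$$H_\beta(z)=z^\alpha-\psi(1,\max\{1,z\})+\psi(1,1+\beta z)+\int_0^1K(v,\beta z)\,dv.$$
It remains to choose $\beta$ so that $\sup_zH_\beta(z)<\gamma^\alpha$.

The function $H_0(z)=z^\alpha-\psi(1,\max\{1,z\})+\lambda$ increases strictly up to $z=\gamma$, where it equals $\gamma^\alpha$, and then decreases strictly. For $z\ge\Gamma$ it is $(1-\mu)z^\alpha$ plus a constant.

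From $K(1,u)\le\min\{\alpha\lambda,\ \alpha\mu u^{\alpha-1}\}$ we get
$$\psi(1,1+\beta z)\le\min\{\alpha\lambda\beta z,\ \mu(\beta z)^\alpha\}.$$
The integral in $H_\beta$ is always at most $\lambda$. When $\beta z\le\Gamma$ it equals $\lambda-\lambda(1-\alpha)(\beta z/\Gamma)^\alpha$. Provided that $\mu\beta^\alpha\le\mu-1$, these facts give
$$H_\beta(z)\le\begin{cases}H_0(1)+\alpha\lambda\beta,&z\le1,\\ \gamma^\alpha+\alpha\lambda\Gamma\beta-\lambda(1-\alpha)(\beta/\Gamma)^\alpha,&1\le z\le\Gamma,\\ H_0(\Gamma)+\mu(\beta\Gamma)^\alpha,&z\ge\Gamma.\end{cases}$$
All three bounds are below $\gamma^\alpha$ for small $\beta>0$. For the middle one, this is because $\beta=o(\beta^\alpha)$. Let $\rho$ be the largest of these three bounds and $\lambda(\gamma-\alpha)$, and sum over all accesses and exchanges. □

Different initial lists add only a bounded initial potential. Theorems 1, 3, and 4 therefore show that, in the standard model with cost $i^\alpha$ and sufficiently long lists, *move-to-front has the best deterministic ratio if and only if $\alpha\ge1$.*

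## 5. REMARKS

The upper bounds remain valid when insertions are allowed and $n$ is the final size of the list. Keep the items not yet inserted at the rear of both lists, in order of insertion, and treat each insertion as an access. Deletions, as priced in [11], cannot be included. If we repeatedly insert a new item and delete the oldest, MF pays $2f(n)$ per pair, while an algorithm that makes no exchanges pays $f(n)+f(1)$. For concave powers this restores the factor 2.

The factor 2 in Theorem 1 cannot be reduced for general $f$. Let $f(i)$ be 0 for $i\le h$, 1 for $h<i<n$, and $h+1$ for $i=n$. Then $\kappa(f)=h+1$. The profile with $d_j=h+1$ for $j\le h$ and $d_j=n$ otherwise gives $R(f)\ge(2h+1)(n-h)/n$. Now let $n$, and then $h$, grow.

Some hypothesis on the shape of $f$ is needed in Theorem 2. Take $f=(0,1,1,1,4)$. The constant profile of length 5 has value $20/7$. For any other profile with $f(k)>0$, put $X=\sum_{j\ge2}x_j$, so that $x_1\le X$. Its value is at most 2 if $k\le4$. If $k=5$, its value is at most $(2X+12)/(X+3)$ with $X\ge4$. Thus $R(f)=20/7$.

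Now repeat the round $a\,b\,a\,c\,a\,d\,a\,z$, replacing $(a,b,c,d)$ by $(b,c,d,a)$ after each round. After the first round, MF pays 23 per round. A standard algorithm that keeps $z$ last and moves the first item of each round to the front pays 8, and $23/8>20/7$.

Two problems remain open. One is to find the exact ratio of move-to-front when the increments of $f$ have several peaks; Theorem 1 determines it within a factor of 2. The other is to find the best deterministic ratio in the standard model for the cost $i^\alpha$ with $0<\alpha<1$. Its limit on long lists is at least $1+\alpha$ and strictly less than $(1+1/\alpha)^\alpha$.
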